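# Testing for subgroup treatment effect consistency in the Cox model: uniform validity and the sharp power loss for balanced subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial result can be carried over to two complementary subgroups if both subgroup effects lie within a given margin of the population effect. For the Cox model, Koletzko, Dette, Bornkamp, Bretz and Lange (2026) proposed a test of this property and proved its pointwise asymptotic validity. We construct a test that is valid uniformly in the distribution and the margin, which theirs is not, and that is asymptotically uniformly most powerful away from the subgroup prevalence $p=1/2$. Near $p=1/2$ every valid test loses power. We characterize the smallest worst-case loss for every margin. As the standardized margin $c$ tends to zero, this loss equals
$$(1+o(1))\,B_*\sqrt{2/\pi}\;c\big/\sqrt{\log(1/c)},$$
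where $B_*=0.2801\ldots$ is Bernstein's constant, and the new test attains it. The two one-sided tests procedure (TOST), all its valid enlargements and the test of Koletzko et al. have a loss of order at least $c$.

## 1 Introduction

After a treatment has shown a benefit in a whole trial population, it is often asked whether the benefit applies to, say, women and men alike. A non-significant interaction test cannot establish this. One has to show that the subgroup effects are close to the overall effect, which is an equivalence problem.

Grill et al. (2020) treated this problem for binary outcomes by TOST, an instance of the intersection-union principle (Berger, 1982). Koletzko et al. (2026) studied time-to-event outcomes. There the alternative is $w(p)|\beta_{TS}|<\theta$, with interaction coefficient $\beta_{TS}$, prevalence $p$, weight $w$ and margin $\theta$. Their tests build on Romano (2005) and Dette et al. (2018). Comparing both subgroups with the population leads to $w(p)=\max\{p,1-p\}$.

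For a fixed distribution and margin, their Theorem 7.6 gives the limiting rejection probabilities $0$, $\alpha$ and $1$ inside the null hypothesis, on its boundary and under the alternative. At the boundary points with $p=1/2$ it gives only the upper bound $\alpha$. It does not address uniform validity or optimal power. The case $p\approx1/2$ arises naturally, for example when subgroups are defined by sex.

Near $p=1/2$ the question becomes whether two strongly correlated normal means are both positive. Problems of this kind go back to Lehmann (1952). Berger (1989) and Liu and Berger (1995) enlarged the intersection-union rejection region without raising its size; see Perlman and Wu (1999) for a critique. Miller et al. (2024) and Kim (2026) study related sign hypotheses. General obstacles at non-differentiable points are described by Hirano and Porter (2012) and Fang and Santos (2019), and Elliott et al. (2015) compute nearly optimal tests numerically. To our knowledge, the order of the unavoidable power loss for strongly correlated means has not been determined.

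We determine this order together with its constant, and we give a uniformly valid test in the Cox model that attains both. The test keeps the limits stated above. For small margins it reduces the worst-case loss of TOST, of its enlargements and of the test of Koletzko et al. by an unbounded factor.

Two ideas in the construction are borrowed. Expanding about a nearly flat boundary and inverting the Gaussian smoothing is due to Shimodaira (2008). Estimating an approximant of $|x|$ without bias is due to Lepski et al. (1999) and Cai and Low (2011), and the latter obtained Bernstein's constant in an estimation problem. The optimality statement for smooth weights is a semiparametric version of the results of Romano (2005).

Sections 2 and 3 describe the test and the main result, and Section 4 compares it with earlier tests. The theorems and their proofs are in the Supplementary Material.

## 2 Consistency of subgroup treatment effects

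We observe $n$ independent copies of $(T_{\rm obs},\delta,X)$, where $T_{\rm obs}=\min(T,C)$ and $\delta=I\{T\le C\}$. The vector $X=(X_T,X_S)\in\{0,1\}^2$ records treatment and subgroup. The censoring time $C\in[0,\tau]$ is independent of $(T,X)$. With $\tilde X=(X_T,X_S,X_TX_S)^\top$, the hazard of $T$ is
$$h_0(t)\exp(\beta^\top\tilde X),\qquad \beta=(\beta_T,\beta_S,\beta_{TS})^\top,$$
where $h_0$ is integrable on $[0,\tau]$. Let $p=\mathbb P(X_S=1)$, and let $\hat\beta$ maximize the partial log-likelihood $\ell$.

For $\eta>0$, let $\mathcal P_\eta$ be the class of distributions $P$ in this model with
$$\|\beta\|\le1/\eta,\qquad \min_xP(X=x)\ge\eta,\qquad P(\delta=1)\ge\eta.$$
We fix $\alpha\in(0,1/2)$. Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $z=\Phi^{-1}(1-\alpha)$.

### 2.1 Consistency hypotheses

Let $w=\max\{w_0,w_1\}$, where $w_0,w_1:(0,1)\to(0,\infty)$ are continuously differentiable. We test
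$$H_0:\ w(p)|\beta_{TS}|\ge\theta\qquad\text{against}\qquad H_1:\ w(p)|\beta_{TS}|<\theta.\tag{2.1}$$
This covers the four problems for which Koletzko et al. construct tests. Taking $w_0=w_1$ equal to $1$, $p$ or $1-p$ compares the subgroups with each other, or one of them with the population. Taking
$$w_0(p)=p,\qquad w_1(p)=1-p\tag{2.2}$$
compares both with the population.

Tests $\psi_n$ for margins $\theta_n$ are called *uniformly valid* if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\eta\cap H_0}\mathbb E_P\psi_n\le\alpha\qquad\text{for every }\eta>0.$$
We assume the following about the estimator $\hat p$.

**(P)** There are an estimator $\hat V$ and matrices $V(P)$, with eigenvalues bounded away from $0$ and $\infty$ on each $\mathcal P_\eta$, such that along every sequence $P_n\in\mathcal P_\eta$
$$\sqrt n\,V(P_n)^{-1/2}\big(\hat\beta_{TS}-\beta_{TS},\ \hat p-p\big)^\top\xrightarrow{d}\mathcal N_2(0,I_2),\qquad \hat V-V(P_n)\xrightarrow{\mathbb P}0.$$

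### 2.2 Testing methodology

For $j=0,1$ put $g_j=(w_j(p),\,w_j'(p)\beta_{TS})^\top$ and
$$\sigma_j^2=\frac{g_j^\top Vg_j}{n},\qquad \rho=\frac{g_0^\top Vg_1}{n\sigma_0\sigma_1},\qquad c=\sqrt{\frac{1-\rho}{1+\rho}},\qquad s=\sqrt{1+c^2}.\tag{2.3}$$
Here $\rho>-1$, because both $g_j$ have a positive first coordinate. Let $Q(t)$ be the $\alpha$-quantile of $|t+Z|$.

A *correction* is a continuous real function $\kappa$ on $[0,\infty)\times[-\infty,\infty]$ such that $\kappa(0,y)=\kappa(c,\pm\infty)=0$ and
$$\mathbb E\,\Phi\big(-sz-c(|\nu+Z|-|\nu|)-s\,\kappa(c,\nu+Z)\big)\le\alpha\qquad(c>0,\ \nu\in\mathbb R).\tag{2.4}$$
The function $\kappa=0$ is a correction. A better one is given in Section 3.2.

> **Algorithm 1** (Corrected test for the hypotheses (2.1))
>
> (1) Compute $\hat\beta$, $\hat p$, $\hat V$ and the plug-in versions $\hat\sigma_j,\hat c,\hat s$ of (2.3).
>
> (2) Compute
> $$\hat N_j=z+Q\Big(\frac{\theta}{\hat\sigma_j}\Big)-\frac{w_j(\hat p)|\hat\beta_{TS}|}{\hat\sigma_j},\qquad \hat Y=\frac{\hat s(\hat N_1-\hat N_0)}{2\hat c},$$
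> with $\hat Y=0$ if $\hat c=0$.
>
> (3) Reject $H_0$ if these quantities are defined and
> $$\min\{\hat N_0,\hat N_1\}>z+\kappa(\hat c,\hat Y).\tag{2.5}$$

If $w_0=w_1$, then $\hat c=0$ and (2.5) is the folded normal test of Koletzko et al.

To measure power, let $F(a,t)=\mathbb P(|a+Z|<Q(t))$ and
$$\Pi_n(P,\theta)=\min_{j=0,1}F\Big(\frac{w_j(p)|\beta_{TS}|}{\sigma_j},\frac{\theta}{\sigma_j}\Big).\tag{2.6}$$
This is the normal approximation to the power of a folded normal test that is told which weight to use. Under $H_0$ we have $\Pi_n\le\alpha$. For fixed $P$ and $\theta$, $\Pi_n$ tends to $0$, $\alpha$ or $1$ according as $w(p)|\beta_{TS}|$ is larger than, equal to or smaller than $\theta$.

### 2.3 Estimating the subgroup prevalence

Proposition 6.11 shows that the sample proportion $\hat p=n^{-1}\sum_iX_{iS}$ satisfies (P) with
$$V=\operatorname{diag}\big(\sigma^2,\ p(1-p)\big),\qquad \hat V=\operatorname{diag}\big(n[\{-\nabla^2\ell(\hat\beta)\}^{-1}]_{33},\ \hat p(1-\hat p)\big).\tag{2.7}$$
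Here $\sigma^2=[\mathcal I(P)^{-1}]_{33}$, and $\mathcal I(P)$ is the information per patient, defined in (6.1).

## 3 Optimal power for balanced subgroups

Fix $\theta$. We call $P\in\bigcup_\eta\mathcal P_\eta$ a *corner* if $w_0(p)|\beta_{TS}|=w_1(p)|\beta_{TS}|=\theta$ and $c(P)>0$. The *loss* of a sequence of tests at a corner is
$$\mathcal L(\psi;P)=\sup\ \limsup_{n\to\infty}\big\{\Pi_n(P_n,\theta)-\mathbb E_{P_n}\psi_n\big\}.$$
The supremum runs over all sequences $P_n\in H_1$ that stay in some $\mathcal P_\eta$ and along which $(\beta_{TS},p,V)$ converges to its value at $P$.

Under (2.2) and (2.7), the corners are given by $p=1/2$ and $|\beta_{TS}|=2\theta$. At such a point
$$c=\frac{2\theta}{\sigma}\le\frac\theta2\sqrt{P(\delta=1)}.\tag{3.1}$$
To see the inequality, take $a=(-\frac12,-\frac12,1)^\top$. The variable $a^\top\tilde X$ takes two values at distance $1/2$, so $\sigma^{-2}\le a^\top\mathcal I(P)a\le P(\delta=1)/16$.

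Small values of $c$ are therefore typical. For example, $\theta=\log1.6$ and $90\%$ censoring give $c<0.075$.

### 3.1 The limiting hypotheses

Near a corner, $(\hat N_0,\hat N_1)$ behaves like $N\sim\mathcal N_2(m,\Sigma)$, where $\Sigma$ has unit variances and correlation $\rho$. The null hypothesis becomes $d\le0$, where $d=\min\{m_0,m_1\}$. The variables
$$U=s(N_0+N_1)/2,\qquad Y=s(N_1-N_0)/(2c)$$
are independent with unit variances. If their means are $\mu$ and $\nu$, then
$$\min\{N_0,N_1\}=(U-c|Y|)/s,\qquad d=(\mu-c|\nu|)/s.$$
For a possibly randomized test $\psi$, define
$$L_\psi(d,\nu)=\Phi(d-z)-\mathbb E\psi,\qquad r(\psi,c)=\sup_{d\ge0,\ \nu\in\mathbb R}L_\psi(d,\nu),\qquad R(c)=\inf_{\psi\text{ of level }\alpha}r(\psi,c).$$

If $\psi$ has level $\alpha$ and $d=m_j\ge0$, the Neyman–Pearson lemma for the null point $m-d\Sigma e_j$ gives $L_\psi(d,\nu)\ge0$. The infimum is attained, by weak compactness. It is positive, since a test without loss at $m=(1,1)$ would equal both $I\{N_0>z\}$ and $I\{N_1>z\}$ almost everywhere.

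The limit of (2.5) is $\psi_\kappa=I\{\min_jN_j>z+\kappa(c,Y)\}$. Its power increases with $d$ for fixed $\nu$, so (2.4) says exactly that it has level $\alpha$. The choice $\kappa=0$ gives $\psi_0$, the limit of TOST.

### 3.2 Testing methodology near a corner

We use two results of Bernstein (1914, 1938); see also Lubinsky (2007).

**(B1)** If $E_k$ is the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $k$, then $kE_k\to B_*$.

**(B2)** There is a real entire function $B$ of exponential type at most $1$ with $\sup_{x\in\mathbb R}\big|B(x)-|x|\big|=B_*$.

The value $B_*=0.280169\ldots$ was computed by Varga and Carpenter (1987). Write $\lambda=\sqrt{\log(1/c)}$. For $0<c<c_0$, with $c_0=c_0(\alpha)$ from Theorem 6.3, define
$$\gamma_c(y)=\frac1\lambda\sum_{j=0}^\infty\frac{(-\lambda^2/2)^j}{j!}B^{(2j)}(\lambda y)+\frac{B_*}{\lambda}+\lambda^{-3/2}-|y|$$
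and
$$\kappa(c,y)=\frac cs\,\min\{1,\,2-2c/c_0\}\,e^{-c|y|}\,\gamma_c(y).\tag{3.2}$$
Set $\kappa=0$ for all other $c$.

TOST estimates $|\nu|$ by $|Y|$, and its loss comes from the bias of this estimator. The estimator $|Y|+\gamma_c(Y)$ has a positive bias of at most about $2B_*/\lambda$. Its fluctuations are at most of order $e^{\lambda^2/2}/\lambda$, and $\lambda$ is chosen so that their effect is just negligible.

### 3.3 Validity and optimality

The following is our main result. It combines Theorems 6.1, 6.3, 6.4, 6.7 and 6.8 for the weights (2.2), the estimators (2.7) and the correction (3.2).

**(i) Validity.** The test (2.5) is uniformly valid for every sequence of margins.

**(ii) Away from corners.** Along sequences in $\mathcal P_\eta$, its rejection probability is $\Pi_n+o(1)$ if $\sqrt n|p-1/2|\to\infty$ or $\theta_n\to0$. The same holds for fixed $P$ and $\theta$ if $P$ is not a corner. No uniformly valid test has power above $\Pi_n+o(1)$.

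**(iii) At a corner, for every margin.** The minimum of $\mathcal L(\psi;P)$ over all uniformly valid tests is $R(2\theta/\sigma)$. One sequence of randomized tests attains it at all corners.

**(iv) The sharp constant.** As $c=2\theta/\sigma\to0$, both $R(c)$ and the loss of the test (2.5) equal
$$(1+o(1))\,B_*\sqrt{\frac2\pi}\ \frac{c}{\sqrt{\log(1/c)}}.\tag{3.3}$$

**Remark 3.1.** (a) The optimality also holds at each distance $d>0$ separately. The smallest possible value of $\sup_\nu L_\psi(d,\nu)$ is $(2B_*+o(1))\varphi(d-z)c/\lambda$, and $\psi_\kappa$ attains it. The same is true for $d=0$ among tests with $r(\psi,c)\le c$. In that class, $\psi_\kappa$ is thus asymptotically the least conservative test in the worst case over the boundary.

(b) By Proposition 6.5, formula (3.3) is unchanged if the loss is measured from the exact power envelope of the limiting problem. Hence $\psi_\kappa$ is most stringent up to a factor $1+o(1)$.

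## 4 Comparison with existing tests

The table lists leading terms as $c\to0$, taken from Propositions 6.9 and 6.10 and Section 3.3. The last column is $\alpha$ minus the limiting rejection probability at the corner itself.

| Test | Uniformly valid | Loss | Conservativeness at $p=1/2$ |
|---|---|---|---|
| TOST and its valid enlargements | yes | $0.318\,c$ | $0.798\,\varphi(z)\,c$ |
| Koletzko et al., Algorithm 3 | no | at least $0.186\,c$ | $0.467\,\varphi(z)\,c$ |
| Test (2.5) | yes | $0.224\,c/\lambda$ | at most $0.561\,\varphi(z)\,c/\lambda$ |

The failure of uniform validity in the second row occurs for every $c>0$. It is compatible with the pointwise Theorem 7.6 of Koletzko et al., because it takes place at prevalences within $O(n^{-1/2})$ of $1/2$.

The first row corrects one case of their Theorem 7.5, which gives the limit $\alpha$ for TOST at $p=1/2$. The two standardized statistics differ in the limit by $2cY/s$, which does not vanish, so the true limit is smaller than $\alpha$.

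## 5 Concluding remarks and future research

Not knowing which subgroup is the larger one costs power, and for small margins the cost is given by (3.3). By (3.1), the loss is modest in absolute terms in most trials, and the gain over TOST grows only logarithmically.

We have not evaluated $c_0$ or run simulations. For $c\ge c_0$ the explicit test has the same loss as TOST, and the test attaining $R(c)$ is given by an existence argument. Theorem 6.1 applies to every correction, so the constants in (3.2) can be tuned numerically against (2.4). Proposition 6.9 shows that a test attaining (3.3) must sometimes accept where TOST rejects.

Our results concern maxima of two smooth weights. We do not claim uniformity for the abstract directionally differentiable weights that the pointwise theorem of Koletzko et al. also admits. With three or more subgroups the corners need not be nearly flat, and the minimax loss remains open.

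## 6 Supplementary Material

The letter $K$ denotes positive constants that may change from line to line. For weights $y=(y_x)\ge0$, indexed by the four values $x$ of $\tilde X$, put
$$\bar x=\frac{\sum_xy_xe^{\beta^\top x}x}{\sum_xy_xe^{\beta^\top x}},\qquad J(y,\beta)=\sum_xy_xe^{\beta^\top x}(x-\bar x)(x-\bar x)^\top.$$
Both are set to zero if $y=0$. With $y_x(t)=P(\tilde X=x,\ T_{\rm obs}\ge t)$, the information is
$$\mathcal I(P)=\int J(y(t),\beta)\,h_0(t)\,dt.\tag{6.1}$$

### 6.1 Uniform asymptotic validity of the test (2.5)

**Theorem 6.1** (Uniform validity and power). *Assume (P). Let $\psi_n$ be the test (2.5) with any correction $\kappa$ and any margins $\theta_n>0$.*

*(a) The tests $\psi_n$ are uniformly valid.*

*(b) For $P_n\in\mathcal P_\eta$, we have $\mathbb E_{P_n}\psi_n-\Pi_n(P_n,\theta_n)\to0$ in each of the following situations: $w_0\equiv w_1$; $\theta_n\to0$; $\sqrt n|w_0(p)-w_1(p)|\to\infty$; $P_n$ and $\theta_n$ are fixed and $P_n$ is not a corner.*

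*(c) For a fixed margin and a corner $P$, we have $\mathcal L(\psi;P)\le r(\psi_\kappa,c(P))$.*

*Proof.* It suffices to find the limits along subsequences of an arbitrary sequence $P_n\in\mathcal P_\eta$. We may assume that $\beta_{TS}$, $p$ and $V$, and hence $c$, converge. We may also assume that $\beta_{TS}$ has constant sign, and that $\sqrt n\beta_{TS}$ and
$$\theta_n/\sigma_j\to t_j,\qquad(\theta_n-w_j(p)|\beta_{TS}|)/\sigma_j\to m_j$$
converge in $[-\infty,\infty]$. Write $c$ for the limit and $d=\min_jm_j$. By (P), $\hat c\to c$ and $\hat\sigma_j/\sigma_j\to1$ in probability. The function $Q$ is continuous and increasing on $[0,\infty)$, and $Q(t)-t\to-z$ as $t\to\infty$.

*Case 1: $\sqrt n\beta_{TS}$ has a finite limit.* Then $\beta_{TS}\to0$, so $c=0$ and $\kappa(\hat c,\hat Y)\to0$ in probability. Let $a=\lim\sqrt n|\beta_{TS}|/V_{11}^{1/2}$. Since $\sqrt n\sigma_j/w_j(p)-V_{11}^{1/2}\to0$, the two statistics $w_j(\hat p)|\hat\beta_{TS}|/\hat\sigma_j$ converge jointly to the same variable $|a+Z|$. The rejection probability and $\Pi_n$ therefore both tend to $F(a,\min_jt_j)$, where $F(a,\infty)=1$.

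In the remaining cases $\sqrt n|\beta_{TS}|\to\infty$, so $\hat\beta_{TS}$ has the sign of $\beta_{TS}$ with probability tending to one. The delta method gives
$$\Big(\frac{w_j(p)|\beta_{TS}|-w_j(\hat p)|\hat\beta_{TS}|}{\sigma_j}\Big)_{j=0,1}\xrightarrow{d}(Z_0,Z_1)\sim\mathcal N_2(0,\Sigma).$$
If $t_j=\infty$, then $\hat N_j=(\theta_n-w_j(\hat p)|\hat\beta_{TS}|)/\hat\sigma_j+o_{\mathbb P}(1)$. If $t_j<\infty$, then $m_j=-\infty$ and $\hat N_j\to-\infty$. Hence $\hat N\xrightarrow{d}m+(Z_0,Z_1)$ in $[-\infty,\infty]^2$. The formula $F(a,t)=\Phi(Q(t)-a)-\Phi(-Q(t)-a)$ gives $\Pi_n\to\Phi(d-z)$.

*Case 2: $c=0$ or some $m_j$ is infinite.* If $d=\pm\infty$, the rejection probability tends to $\Phi(d-z)$ because the correction is bounded in probability. If $d$ is finite, then $c=0$ or $|\hat Y|\to\infty$. The correction then tends to zero, and the limit is again $\Phi(d-z)$.

*Case 3: $c>0$ and $m\in\mathbb R^2$.* The boundary of the rejection region of $\psi_\kappa$ is the graph of a continuous function of $Y$, so it has probability zero. The rejection probability therefore tends to $\mathbb E_m\psi_\kappa$.

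Under $H_0$ we have $\Pi_n\le\alpha$, and in Case 3 we have $d\le0$. This proves (a). In Case 3, $\beta_{TS}$ has a nonzero limit and both $\sqrt n(\theta_n-w_j(p)|\beta_{TS}|)$ are bounded. Each condition in (b) excludes this, which proves (b). Under $H_1$ we have $d\ge0$, and (c) follows. ∎

### 6.2 The smallest loss in the limiting problem

Let $D=L_{\psi_0}$, which is even in $\nu$. For $\nu\ge0$ we have $m=(d,\,d+2c\nu/s)$ and $D(d,\nu)=\mathbb P(N_0>z\ge N_1)$. Thus $D$ is positive and decreasing in $|\nu|$, and
$$D(d,\nu)\le\min\{\Phi(-|\nu|),\ \Phi(z-\max_jm_j)\}.\tag{6.2}$$
Moreover, $D(d,0)=\mathbb P(Y<0,\ |U-sz|\le c|Y|)$ is largest when $U$ has mean $sz$. By rotational symmetry,
$$r(\psi_0,c)=D(z,0)=\arctan(c)/\pi.\tag{6.3}$$

Put $W=|\nu+Z|-|\nu|$ and $u=s(d-z)$, and let
$$b(\nu)=\mathbb EW=2\{\varphi(\nu)-|\nu|\Phi(-|\nu|)\}.$$
Since $|W|\le|Z|$, Taylor's formula gives, uniformly in $d$ and $\nu$,
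$$D(d,\nu)=\mathbb E\Phi(u-cZ)-\mathbb E\Phi(u-cW)=c\varphi(u)b(\nu)+O(c^2).\tag{6.4}$$

**Lemma 6.2.** *Let $0<c\le1$, $0\le\omega\le1$ and $\chi(y)=\omega e^{-c|y|}$. Let $\gamma$ be measurable with $|\gamma|\le M$, where $M\ge1$. The test $\psi=I\{U-c|Y|>sz+c\chi(Y)\gamma(Y)\}$ satisfies*
$$L_\psi(d,\nu)=(1-\chi(\nu))D(d,\nu)+\chi(\nu)\Big\{c\varphi(u)\big[b(\nu)+\mathbb E\gamma(\nu+Z)\big]+O(c^2M^2)\Big\}.\tag{6.5}$$
*If $\omega=1$, the first summand is $O(c^2)$. The implied constants are absolute.*

*Proof.* With $Y=\nu+Z$, the power is $\mathbb E\Phi(u-cW-c\chi(Y)\gamma(Y))$. Expanding about $u-cW$ gives
$$L_\psi=D+c\,\mathbb E\big[\varphi(u-cW)\chi(Y)\gamma(Y)\big]+O\big(c^2M^2\,\mathbb E\chi(Y)\big).$$
We have $|\varphi(u-cW)-\varphi(u)|\le c|Z|$ and $|\chi(Y)-\chi(\nu)|\le\chi(\nu)c|Z|e^{|Z|}$. Therefore
$$L_\psi=D+\chi(\nu)\{c\varphi(u)\mathbb E\gamma(Y)+O(c^2M^2)\}.$$
Write $D=(1-\chi(\nu))D+\chi(\nu)D$ and apply (6.4) to the second part. This gives (6.5). The last claim follows from (6.4), the bound $1-e^{-c|\nu|}\le\min\{1,c|\nu|\}$ and the boundedness of $|\nu|b(\nu)$. ∎

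**Theorem 6.3** (Upper bound). *There is $c_0\in(0,1/e]$, depending only on $\alpha$, for which (3.2) is a correction with $r(\psi_\kappa,c)\le\arctan(c)/\pi$ for all $c>0$. For $c\le c_0/2$, uniformly in $d$ and $\nu$,*
$$L_{\psi_\kappa}(d,\nu)\le2B_*\,\varphi(d-z)\,\frac c\lambda+O(c\lambda^{-3/2}).$$

*Proof.* The function $B$ grows at most linearly on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $[-1,1]$. Hence $B=B*k$ for a Schwartz function $k$ whose transform equals one near $[-1,1]$. It follows that
$$B'=\operatorname{sgn}*k+(B-|\cdot|)*k'$$
is bounded on $\mathbb R$. Differentiation does not increase the supremum over $\mathbb R$ of a bounded entire function of type at most one (Boas, 1954, Theorem 11.1.2). Thus $|B^{(j)}|\le K$ on $\mathbb R$ for all $j\ge1$, with a single constant $K$.

Let $f(y)=(B(\lambda y)+B_*)/\lambda$. By (B2),
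$$0\le f(y)-|y|\le2B_*/\lambda,\qquad|f^{(j)}|\le K\lambda^{j-1}\quad(j\ge1).$$
The series $g=\sum_{j\ge0}(-\frac12)^jf^{(2j)}/j!$ therefore converges, and $|g-f|\le Ke^{\lambda^2/2}/\lambda$. Expand each term at $\nu$ and use $\mathbb EZ^{2i}/(2i)!=2^{-i}/i!$. By absolute convergence,
$$\mathbb Eg(\nu+Z)=\sum_{i,j\ge0}\frac{(-1/2)^j(1/2)^i}{j!\,i!}f^{(2i+2j)}(\nu)=f(\nu).$$

Now $\gamma_c=g-|\cdot|+\lambda^{-3/2}$. For $c\le1/e$ we obtain $|\gamma_c|\le M:=Kc^{-1/2}/\lambda$, with $M\ge1$, and
$$\lambda^{-3/2}\le b(\nu)+\mathbb E\gamma_c(\nu+Z)\le2B_*/\lambda+\lambda^{-3/2}.$$
The remainder $O(c^2M^2)$ in (6.5) is $O(c\lambda^{-2})$.

At $d=0$ we have $\varphi(u)\ge\varphi(\sqrt2z)$, so the braces in (6.5) are nonnegative for small $c$. For all $d$ they are $O(c/\lambda)$, and hence at most $\arctan(c)/\pi$ for small $c$. Choose $c_0$ so that both properties hold on $(0,c_0]$. The first gives (2.4). The second, together with (6.3), gives the bound on $r$.

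The series for $\gamma_c$ converges locally uniformly in $(c,y)$, and $|\kappa(c,y)|\le K\sqrt c\,e^{-c|y|}$. So $\kappa$ has the required continuity and boundary values. The final claim follows from (6.5) with $\omega=1$, because $\varphi(u)\le\varphi(d-z)$. ∎

**Theorem 6.4** (Lower bound). *Fix $d>0$. For each $c$, let $\psi$ be a test of level $\alpha$ with $\sup_\nu L_\psi(d,\nu)\le c$. Then, for $a\in\{0,d\}$ and $c\to0$,*
$$\sup_\nu L_\psi(a,\nu)\ge(2B_*-o(1))\,\varphi(a-z)\,\frac c\lambda.$$
*For $a=d$ the conclusion holds for all tests of level $\alpha$. Consequently, $R(c)$ and $r(\psi_\kappa,c)$ both equal (3.3).*

*Proof.* Constants may depend on $\alpha$ and $d$. Write $\mathbb E_{\mu,\nu}$ for the expectation when $(U,Y)$ has mean $(\mu,\nu)$. Put
$$\zeta=\psi-I\{U>z\},\qquad\Delta(\mu,\nu)=\mathbb E_{\mu,\nu}\zeta,\qquad f_a(\nu)=-\frac{\Delta(a,\nu)}{c\,\varphi(a-z)}.$$
Let $A=\lambda^2$ and $\varepsilon=cA$. All estimates below are uniform in $|\nu|\le2A$.

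*Step 1: linearization.* By the Cauchy–Schwarz inequality and $|\zeta|\le1$,
$$|\partial_\mu\Delta(\mu,\nu)|=|\mathbb E_{\mu,\nu}[\zeta(U-\mu)]|\le(\mathbb E_{\mu,\nu}|\zeta|)^{1/2}.$$
Let $S(\nu)\le1$ be the supremum of the right side over $0\le\mu\le d+1$. With $\mu_a=sa+c|\nu|=a+c|\nu|+O(c^2)$,
$$\begin{aligned}L_\psi(a,\nu)&=\Phi(a-z)-\Phi(\mu_a-z)-\Delta(\mu_a,\nu)\\&=c\,\varphi(a-z)\{f_a(\nu)-|\nu|\}+O\big(\varepsilon^2+\varepsilon S(\nu)\big).\end{aligned}\tag{6.6}$$

*Step 2: $\psi$ is close to $I\{U>z\}$.* Since $L_\psi(0,\nu)\ge0$ and $L_\psi(d,\nu)\le c$, (6.6) gives $c(f_d-f_0)\le K\varepsilon$. On the other hand, $\zeta\le0$ for $U>z$ and $\zeta\ge0$ for $U\le z$, and
$$\frac{\varphi(x-d)}{\varphi(z-d)}=e^{d(x-z)}\frac{\varphi(x)}{\varphi(z)}.$$
Therefore
$$c\{f_d(\nu)-f_0(\nu)\}=\frac{\mathbb E_{0,\nu}\big[|\zeta|\,|1-e^{d(U-z)}|\big]}{\varphi(z)}=\frac{\mathbb E_{d,\nu}\big[|\zeta|\,|1-e^{-d(U-z)}|\big]}{\varphi(z-d)}.$$
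The event $|U-z|\le\sqrt\varepsilon$ has probability at most $\sqrt\varepsilon$. Outside it, both factors $|1-e^{\pm d(U-z)}|$ are at least $\sqrt\varepsilon/K$. Hence
$$\mathbb E_{a,\nu}|\zeta|\le K\sqrt\varepsilon,\qquad a\in\{0,d\}.\tag{6.7}$$
By Cauchy–Schwarz, $\mathbb E_{\mu,\nu}|\zeta|\le e^{\mu^2/2}(\mathbb E_{0,\nu}|\zeta|)^{1/2}$. Thus $S(\nu)\le K\varepsilon^{1/8}$, and the remainder in (6.6) is $O(\varepsilon^{9/8})=o(c/\lambda)$.

Let $v=\sup_\nu L_\psi(a,\nu)/\{2c\varphi(a-z)\}$. Since $L_\psi(a,\nu)\ge0$, we conclude that
$$\sup_{|\nu|\le A}\big|f_a(\nu)-v-|\nu|\big|\le v+o(1/\lambda).\tag{6.8}$$

*Step 3: $f_a$ is close to a polynomial.* The function $f_a$ is entire, being the Gaussian convolution of a bounded function. For real $x$ we have $|\varphi(y-\nu-ix)|=e^{x^2/2}\varphi(y-\nu)$. So (6.7) yields
$$|f_a(\nu+ix)|\le K\lambda c^{-1/2}e^{x^2/2},\qquad|\nu|\le2A.$$
Fix $\epsilon'\in(0,1)$. Put $t=(1+\epsilon')\lambda$, $\varrho=e^{t/A}$ and $k=\lceil At\rceil$. Consider the ellipse with foci $\pm A$ and semi-axes $A\cosh(t/A)$ and $A\sinh(t/A)$. For small $c$, the first is at most $2A$ and the second is $t+O(1/\lambda)$. Inside the ellipse, therefore,
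$$|f_a|\le M:=K\lambda c^{-1/2}e^{t^2/2}.$$
A function that is analytic and bounded by $M$ in this ellipse differs on $[-A,A]$ by at most $2M\varrho^{-k}/(\varrho-1)$ from a polynomial of degree at most $k$ (Trefethen, 2013, Theorem 8.2). Here $\varrho^{-k}\le e^{-t^2}$ and $1/(\varrho-1)\le\lambda$. The error is thus at most
$$K\lambda^2c^{-1/2}e^{-t^2/2}\le K\lambda^2c^{\epsilon'}=o(1/\lambda).$$

*Step 4: conclusion.* By (6.8) and Step 3, some polynomial of degree at most $k$ approximates $|\nu|$ on $[-A,A]$ within $v+o(1/\lambda)$. By scaling and (B1),
$$v+o(1/\lambda)\ge AE_k=\frac{B_*+o(1)}{(1+\epsilon')\lambda}.$$
Letting $\epsilon'\downarrow0$ proves the bound. For $a=d$ it is trivial if $\sup_\nu L_\psi(d,\nu)>c$. Finally, take $a=d=z$, note that $2\varphi(0)=\sqrt{2/\pi}$, and combine with Theorem 6.3. ∎

**Proposition 6.5** (The exact envelope). *For small $c$ and each $\nu_0$, there is a test of level $\alpha$ with $\sup_dL_\psi(d,\nu_0)\le Kc^{5/4}$. Neither $K$ nor the range of $c$ depends on $\nu_0$.*

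*Proof.* Let $a=c^{1/4}$. Apply Lemma 6.2 with $\omega=1$ and
$$\gamma(y)=2a-b(\nu_0)+\frac2a\big(1-\sqrt2e^{-(y-\nu_0)^2/2}\big).$$
The square bracket in (6.5) equals
$$b(\nu)-b(\nu_0)+2a+\frac2a\big(1-e^{-(\nu-\nu_0)^2/4}\big).$$
With $x=\min\{|\nu-\nu_0|,1\}$ we have $|b(\nu)-b(\nu_0)|\le x\le a+x^2/(4a)$ and $1-e^{-(\nu-\nu_0)^2/4}\ge x^2/8$. So the bracket is at least $a$ everywhere, and it equals $2a$ at $\nu_0$. The remainder is $O(c^2/a^2)=o(ca)$. Both claims follow. ∎

### 6.3 Optimality in the Cox model

In Lemma 6.6 and Theorem 6.7, $V$ is given by (2.7). A test is any possibly randomized function of the trial data.

**Lemma 6.6.** *Let $P_n\in\mathcal P_\eta$ with $V(P_n)\to V$. For $v\in\mathbb R^2$ and large $n$ there are $P_{n,v}\in\mathcal P_{\eta/2}$, with $P_{n,0}=P_n$, in which $(\beta_{TS},p)$ is shifted by $v/\sqrt n$ and for which $V(P_{n,v})\to V$. Every sequence of tests has a subsequence along which $\mathbb E_{P_{n,v}}\psi_n$ converges, for all $v$, to the power function of a test in the model $\mathcal N_2(v,V)$.*

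*Proof.* Evaluate all population quantities at $P_n$. Put $a=\mathcal I^{-1}e_3/\sigma^2$ and $\xi(x,t)=a^\top(x-\bar x(t))$. The function $\xi$ is uniformly bounded.

Multiply the hazard by $\exp(v_1\xi/\sqrt n)$. This gives a Cox model with a new baseline hazard and coefficient $\beta+v_1a/\sqrt n$, where $a_3=1$. Replace $p$ by $p+v_2/\sqrt n$, and keep the law of $X_T$ given $X_S$ and the law of $C$. The quantities defining $\mathcal P_\eta$ change by $O(n^{-1/2})$.

Let $\Lambda_i$ be the cumulative hazard of patient $i$. The survival part of the log-likelihood ratio is
$$\sum_{i=1}^n\Big[\frac{v_1}{\sqrt n}\delta_i\,\xi(\tilde X_i,T_{{\rm obs},i})-\int_0^{T_{{\rm obs},i}}\big(e^{v_1\xi/\sqrt n}-1\big)\,d\Lambda_i\Big].$$
The scores $\delta_i\xi-\int\xi\,d\Lambda_i$ are centered given $X_i$. Their variance is $\mathbb E\int\xi^2d\Lambda_i=a^\top\mathcal Ia=\sigma^{-2}$. Their moments are uniformly bounded, because $\Lambda_i(T_{{\rm obs},i})$ is dominated by a standard exponential variable. They are uncorrelated with the Bernoulli score for $p$.

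A second-order expansion and Lyapunov's theorem now give local asymptotic normality with information $V^{-1}$. The statement about tests is the asymptotic representation theorem (Lehmann and Romano, 2005, Theorem 13.4.1). By contiguity, $\hat V\to V$ under $P_{n,v}$, so (P) gives $V(P_{n,v})\to V$. ∎

**Theorem 6.7** (Bounds for all valid tests). *Let $\psi_n$ be uniformly valid for the margins $\theta_n$.*

*(a) For every $\eta>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\eta\cap H_1}\{\mathbb E_P\psi_n-\Pi_n(P,\theta_n)\}\le0.$$

*(b) For a fixed margin and a corner $P$, we have $\mathcal L(\psi;P)\ge R(c(P))$.*

*Proof.* (a) Take $P_n\in\mathcal P_\eta\cap H_1$. Pass to a subsequence as in Theorem 6.1, and then to a limit test as in Lemma 6.6. The power function of this test is continuous. It is at most $\alpha$ at every $v$ for which $P_{n,v}$ eventually lies in $H_0$.

*Case 1.* Let $t=\min_jt_j$, so that $a\le t$. If $t=\infty$, then $\Pi_n\to1$. Otherwise assume, by symmetry, that $\beta_{TS}\ge0$. The limit test has level $\alpha$ on $\{|a+v_1/\sigma|\ge t,\ v_2=0\}$. If $a=t$, its power at $v=0$ is at most $\alpha=F(t,t)$. If $a<t$, it is at most $F(a,t)$, since the folded normal test is uniformly most powerful for this hypothesis (Romano, 2005).

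*Cases 2 and 3.* We may assume that $d=m_j<\infty$. Under $P_{n,v}$ the limit $m_j$ becomes
$$m_j(v)=m_j-\operatorname{sgn}(\beta_{TS})\,g_j^\top v/(g_j^\top Vg_j)^{1/2}.$$
The limit test has level $\alpha$ on the half-plane $m_j(v)\le0$, whose Mahalanobis distance from the origin is $d$. By the Neyman–Pearson lemma, its power at $v=0$ is at most $\Phi(d-z)$.

(b) Take $P_n=P$. Since $c>0$, the vectors $g_0$ and $g_1$ are linearly independent. The map $v\mapsto(m_0(v),m_1(v))$ therefore identifies $\mathcal N_2(v,V)$ with the model of Section 3.1. In that model the limit test $\psi_\infty$ has level $\alpha$. If $d=\min_jm_j(v)>0$, then $P_{n,v}\in H_1$ eventually and $\Pi_n\to\Phi(d-z)$. Hence $\mathcal L(\psi;P)\ge r(\psi_\infty,c)\ge R(c)$. ∎

**Theorem 6.8** (Attainment for every margin). *Assume (P). There are uniformly valid randomized tests with $\mathcal L(\psi;P)\le R(c(P))$ at every corner. For fixed $P$ and $\theta$ with $w_j(p)|\beta_{TS}|\ne\theta$ for some $j$, they agree with $\psi_0(\hat N)$ with probability tending to one.*

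*Proof.* The total variation distance between $\mathcal N_2(m,\Sigma)$ and $\mathcal N_2(m,\Sigma')$ does not depend on $m$, and it tends to zero as $\Sigma'\to\Sigma$. It follows that $R$ is continuous on $(0,\infty)$, because a test of size $\alpha+\varepsilon$ can be multiplied by $\alpha/(\alpha+\varepsilon)$. It also follows that convolution with a narrow normal density makes a test continuous and changes its power function uniformly little.

Fix $k\in\mathbb N$. By compactness of $[1/k,k]$, there are finitely many continuous tests $\psi^i$ and continuous functions $\omega_i\ge0$, compactly supported in $(0,\infty)$, with two properties:

- $\sum_i\omega_i\le1$, with equality on $[1/k,k]$.
- If $\omega_i(c)>0$, then $\psi^i$ has size at most $\alpha+1/k$ and $r(\psi^i,c)\le R(c)+1/k$.

With $\xi(N)=\min\{1,(2-\|N\|/k)_+\}$, define the test
$$\psi^{(k)}=\psi_0+\xi(N)\sum_i\omega_i(c)(\psi^i-\psi_0).$$
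Replacing $\xi(N)$ by $\xi(m)$ changes the power by at most $2/k$. So the size is at most $\alpha+3/k$. If $d\ge0$ and $\xi(m)<1$, then $D\le\Phi(z-k/\sqrt2)$ by (6.2). For $c\in[1/k,k]$ we therefore have
$$r(\psi^{(k)},c)\le R(c)+\varepsilon_k,\qquad\varepsilon_k=3/k+\Phi(z-k/\sqrt2).$$

Evaluate $\psi^{(k)}$ at $(\hat c,\hat N)$. In Cases 1 and 2 of Theorem 6.1, it equals $\psi_0(\hat N)$ with probability tending to one. In Case 3, its power converges to that in the limiting problem. Hence there are increasing integers $n_k\ge k^4$ such that, for $n\ge n_k$, all $\theta>0$ and all $P\in\mathcal P_{1/k}$, its rejection probability is

- at most $\alpha+4/k$ under $H_0$;
- at least $\Pi_n-R(c(P))-\varepsilon_k-1/k$ under $H_1$, provided $c(P)\in[1/k,k]$.

Using $\psi^{(k)}$ for $n_k\le n<n_{k+1}$ proves the first claim. In the situation of the second claim, $\|\hat N\|$ is of order $\sqrt n$, while $k\le n^{1/4}$. So $\xi(\hat N)=0$ with probability tending to one. ∎

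### 6.4 The loss of existing tests

**Proposition 6.9** (Enlargements of TOST). *If $\psi\ge\psi_0$ has level $\alpha$, then as $c\to0$*
$$r(\psi,c)=c/\pi+O(c^3),\qquad L_\psi(0,0)=\sqrt{2/\pi}\,\varphi(z)\,c+O(c^{3/2}).$$

*Proof.* Let $c\le1$, $\zeta=\psi-\psi_0\ge0$ and $\nu=z/c$. The means $(z,\pm\nu)$ of $(U,Y)$ lie on the null boundary. Since $W-Z=2(\nu+Z)_-\ge0$, the first equality in (6.4) gives
$$\mathbb E_{z,\pm\nu}\zeta\le D(0,\nu)\le c\,\varphi(0)b(\nu)\le c\,\varphi(\nu)/\nu^2.$$
On the set $\{\zeta>0,\ \pm Y\ge0\}$ we have $U\le sz+c|Y|$. There the log-likelihood ratio of $(sz,0)$ to $(z,\pm\nu)$ is at most
$$(s-1)z(sz+c|Y|)-\nu|Y|+\nu^2/2\le z^2+\nu^2/2.$$
Adding the two parts gives $\mathbb E_{sz,0}\zeta\le Kc/\nu^2=O(c^3)$. With (6.3), this proves the first claim. By Cauchy–Schwarz, $\mathbb E_{0,0}\zeta=O(c^{3/2})$, and (6.4) gives the second. ∎

Algorithm 3 of Koletzko et al. uses the weights (2.2). It rejects if $w(\hat p)|\hat\beta_{TS}|$ is below the conditional $\alpha$-quantile of $w(p^*)|\beta^*|$, where $(\beta^*,p^*)$ is normal with mean $(\theta/w(\hat p),\hat p)$ and covariance $\hat V/n$.

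**Proposition 6.10** (The bootstrap test). *Let $P$ be a corner, $\hat p$ the sample proportion and $\hat V$ any estimator that is consistent under $P$.*

*(a) For some $v$, the distributions $P_{n,v}$ eventually belong to $H_0$, and the rejection probability of this test has a limit larger than $\alpha$.*

*(b) Its limit test satisfies, uniformly for bounded $d$,*
$$L(d,0)=(2-\sqrt2)\sqrt{2/\pi}\,\varphi(d-z)\,c+O(c^2).$$

*Proof.* Under $P_{n,v}$, the statistics $U_n=\sqrt n(2\theta-|\hat\beta_{TS}|)/\sigma$ and $Y_n=2\sqrt n(\hat p-\frac12)$ converge to $(U,Y)$. By contiguity, $\hat V$ remains consistent. Since $w(\hat p)=\frac12+|Y_n|/(2\sqrt n)$,
$$\frac{2\sqrt n}{\sigma}\big(\theta-w(\hat p)|\hat\beta_{TS}|\big)=U_n-c|Y_n|+o_{\mathbb P}(1).$$
If $Y_n\to y$ and $\hat V\to V$, the same transform of the bootstrap statistic converges conditionally to $Z'-cW_y$. Here $W_y=|y+Z|-|y|$, and $Z'$ is an independent standard normal variable. The limit has a continuous, strictly increasing distribution function, so the quantiles converge. The limit test therefore rejects if $U-c|Y|>k(Y)$, where the continuous function $k$ is defined by
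$$\mathbb E\Phi(-k(y)-cW_y)=\alpha.$$

(a) Since $\mathbb E\Phi(-sz-cW_y)=\alpha-D(0,y)$ and $0<\varphi\le1$, we have $k(y)\le sz-D(0,y)$. At $d=0$ and $\nu\ge2$, the limiting rejection probability is thus at least
$$\mathbb E\Phi\big(-sz-cW_\nu+D(0,\nu+Z)\big)\ge\alpha-D(0,\nu)+K^{-1}D(0,\nu-1),$$
with $K$ independent of $\nu$. For the inequality, keep the gain only on $\{-2\le Z\le-1\}$. There $D(0,\nu+Z)\ge D(0,\nu-1)$, and the argument of $\Phi$ is bounded.

If this probability were at most $\alpha$ for all $\nu\ge2$, induction would give $D(0,j)\ge K^{1-j}D(0,1)>0$ for all $j\in\mathbb N$. This contradicts $D(0,j)\le\Phi(-j)$ in (6.2). So it exceeds $\alpha$ at some boundary point. By continuity, it also exceeds $\alpha$ at a point with $d<0$.

(b) Expanding the equation for $k$ about $\mathbb EW_y=b(y)$ gives $k(y)=z-cb(y)+O(c^2)$, uniformly in $y$. At $\nu=0$ the power is
$$\mathbb E\Phi(sd-c|Z|-k(Z))=\Phi(d-z)-c\,\varphi(d-z)\{\mathbb E|Z|-\mathbb Eb(Z)\}+O(c^2).$$
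Finally, $\mathbb Eb(Z)=(\sqrt2-1)\mathbb E|Z|$ and $\mathbb E|Z|=\sqrt{2/\pi}$. ∎

### 6.5 Estimating the subgroup prevalence

**Proposition 6.11.** *The sample proportion satisfies (P) with the matrices (2.7).*

*Proof.* We run the argument of Andersen and Gill (1982) along a sequence $P_n\in\mathcal P_\eta$. The time change $t\mapsto\int_0^th_0$ preserves $\mathcal I(P_n)$ and, almost surely, the partial likelihood. We may therefore take $h_0=1$, with a censoring law $G_n$ on $[0,\infty]$.

Pass to a subsequence along which $\beta_n\to\beta$, the cell probabilities converge to limits $q_x>0$, and $G_n\to G$ weakly. Because $P_n(\delta=1)\ge\eta$, the law $G$ is not concentrated at zero.

Let $\hat y_x(t)$ be the fraction of all patients who are in cell $x$ and at risk at time $t$. For almost every $t$, both $\hat y_x(t)$ (in probability) and its mean converge to
$$y_x(t)=q_x\exp(-te^{\beta^\top x})\,G([t,\infty]).$$
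The function $J$ is continuous, $\|J(y,\beta_n)\|\le K\sum_xy_x$, and $\mathbb E\sum_x\hat y_x(t)\le e^{-t/K}$. By dominated convergence, both $\mathcal I(P_n)$ and $\int J(\hat y(t),\beta_n)\,dt$ (in mean) converge to $\mathcal I=\int J(y(t),\beta)\,dt$.

This matrix is positive definite, because all $y_x(t)$ are positive for small $t$ and the four values of $\tilde X$ are affinely independent. As the sequence was arbitrary, the eigenvalue bounds in (P) follow.

The score $n^{-1/2}\nabla\ell(\beta_n)$ is the terminal value of a martingale with jumps $O(n^{-1/2})$ and predictable variation $\int_0^tJ(\hat y,\beta_n)$. Let the covariates be revealed one at a time before time zero. Then $\sqrt n(\hat p-p)$ is the terminal value of an orthogonal martingale, also with jumps $O(n^{-1/2})$. By the martingale central limit theorem, the pair is asymptotically normal with covariance $\operatorname{diag}(\mathcal I,\,p(1-p))$.

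The matrix $-n^{-1}\nabla^2\ell(\beta_n)$ differs from $\int J(\hat y,\beta_n)\,dt$ by a martingale term with variance $O(1/n)$. The third derivatives of $\ell$ are bounded by $Kn$. Hence, for each $a\in\mathbb R^3$,
$$\ell(\beta_n+a/\sqrt n)-\ell(\beta_n)=n^{-1/2}a^\top\nabla\ell(\beta_n)-\tfrac12a^\top\mathcal Ia+o_{\mathbb P}(1).$$
For a concave function, such an expansion implies that the maximizer is within $o_{\mathbb P}(1)$ of the maximizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). Thus
$$\sqrt n(\hat\beta-\beta_n)=\mathcal I^{-1}n^{-1/2}\nabla\ell(\beta_n)+o_{\mathbb P}(1).$$
The bound on the third derivatives also gives $-n^{-1}\nabla^2\ell(\hat\beta)\to\mathcal I$ in probability. This proves (P). ∎
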